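# Integrability of Energy Optimal Control on Semisimple Lie Groups with One Non-Nilpotent Control Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** For single-input systems with drift on $SU(2)$ and $SU(1,1)$, the normal extremals of the energy optimal control problem are given by elliptic functions. This paper determines how far this solvability extends on semisimple Lie groups. The final time is prescribed, the drift and control terms generate the Lie algebra, and the control term is not nilpotent (which is then automatic on compact groups). Three properties are proved equivalent: the normal extremal controls are meromorphic in time; the extremal equation is Liouville integrable with rational first integrals; the system belongs to one of two explicit families, attached to the affine Lie algebras $A_1^{(1)}$ and $A_2^{(2)}$. Systems of the second family are never controllable. In particular, no controllable single-input system on $SU(n)$, $n\ge3$, has any of these properties.

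## I. INTRODUCTION

Analytical solutions of quantum optimal control problems are known mainly in low dimensions. A basic model is

$$\dot X(t)=[A+u(t)B]X(t),\qquad X(0)=I,\tag{1}$$

where $X$ evolves on a connected real semisimple Lie group $G$ and $u$ is a real control field. A target is to be reached at a prescribed time $T$ with the least energy

$$J(u)=\int_0^Tu(t)^2\,dt.\tag{2}$$

D'Alessandro and Dahleh [1] expressed the normal extremals on $SU(2)$ by elliptic functions, and Jurdjevic [2] treated the related non-Euclidean elastica. Wu, Li, Zhang and Tarn [3] obtained the extremals for every controllable pair $(A,B)$ on $SU(1,1)$, and remarked that higher dimensions call for numerical methods. This leaves open whether some well chosen pair on a larger group is also solvable.

In this paper we answer the question for every semisimple $G$ and every pair that generates its Lie algebra, provided that $B$ is not nilpotent. Solvability has two classical meanings: solutions that are meromorphic in time, as in Kovalevskaya's work on the heavy top, and Liouville integrability, here with rational first integrals. Both select the same two families. The first consists of systems of $\mathfrak{sl}_2$ type coupled identically to one field. The second is an exceptional family built on $\mathfrak{sl}_3$, and it is uncontrollable. Hence, if the system is controllable and the complexified Lie algebra is simple, only the algebras treated in [1] and [3] remain.

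The closest earlier results concern particular groups or models. Kovalevskaya's method was applied to quadratic Hamiltonians on six-dimensional Lie algebras in [4,5]. Non-integrability was proved for a driftless $n$-level problem with several controls [6], for time optimal control of a three-spin chain [7], and for an $SU(3)$ Hamiltonian [8]. Chaos in the quantum brachistochrone problem is studied in [9]. Our classification resembles that of Adler and van Moerbeke [10], who recovered affine Cartan matrices from the poles of Toda systems. Here the Lie algebra is itself unknown, and the monodromy forces its defining relations.

The use of monodromy goes back to Ziglin [11] and, at higher orders, to [12,13]. The matrices in the two families are those of the Drinfeld–Sokolov operators of rank one [14]. Their integration is an application of the cyclotomic Gaudin model [15] and the factorization method [16].

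Section II states the classification, and Section III develops the monodromy tools. Necessity is proved in Section IV and sufficiency in Section V. Section VI contains consequences and examples, and Section VII concludes.

## II. PRELIMINARIES ON THE EXTREMAL EQUATION

Let $\mathfrak g_{\mathbb R}$ be the Lie algebra of $G$, $\mathfrak g$ its complexification, and $(\cdot,\cdot)$ the Killing form. **Throughout, $A$ and $B$ generate $\mathfrak g_{\mathbb R}$, and $\operatorname{ad}B$ is not nilpotent.** Controllability implies the first assumption. For compact $G$ the first implies the second.

By the maximum principle, a normal extremal control has the form $u=(S,X^{-1}BX)$ with $S\in\mathfrak g_{\mathbb R}$. Then $L=XSX^{-1}$ satisfies

$$\dot L=[A+uB,L],\qquad u=(B,L),\qquad L(0)=S.\tag{3}$$

This is the Hamiltonian equation $\dot L=[\nabla H,L]$ for $H=(A,L)+\frac12(B,L)^2$. We consider two properties.

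- **(M)** For all $S$ in a subset of $\mathfrak g_{\mathbb R}$ of positive measure, $u(t)$ extends to a meromorphic function on $\mathbb C$.
- **(L)** There are $d=\frac12(\dim\mathfrak g+\operatorname{rank}\mathfrak g)$ algebraically independent rational first integrals $I_1,\dots,I_d$ of (3) in involution.

Changing the invariant form, or multiplying $B$ by a nonzero complex number, transforms (3) by a linear change of $L$. We use this freely.

**Table I.** The two standard types. The $E_{ij}$ are matrix units.

| Type | $\mathfrak s$ | $r$ | $B_0$ | $\Lambda_+$ | $\Lambda_-$ |
|---|---|---|---|---|---|
| I | $\mathfrak{sl}_2(\mathbb C)$ | 2 | $\operatorname{diag}(-\frac12,\frac12)$ | $E_{12}$ | $E_{21}$ |
| II | $\mathfrak{sl}_3(\mathbb C)$ | 6 | $\operatorname{diag}(-1,0,1)$ | $E_{12}+E_{23}$ | $E_{31}$ |

Put $\Lambda=\Lambda_++\Lambda_-$. The pair $(A,B)$ is called *standard* if, for one row of Table I and some $N\ge1$, there is an isomorphism $\mathfrak g\cong\mathfrak s^N$ under which

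$$A=(z_1\Lambda+cB_0,\dots,z_N\Lambda+cB_0),\qquad B=\kappa\,(B_0,\dots,B_0).\tag{4}$$

Here $c,\kappa,z_j\in\mathbb C$, $\kappa\ne0$, and the numbers $z_j^r$ are nonzero and distinct.

**Theorem II.1.** *Let $A,B$ generate a real semisimple Lie algebra, with $\operatorname{ad}B$ not nilpotent. Then (M), (L) and the condition that $(A,B)$ is standard are equivalent. For a standard pair all normal extremal controls are meromorphic, and the first integrals can be chosen polynomial.*

The proof occupies Sections III–V. We first collect some algebraic facts.

Write $DY=[Y,B]$, and decompose $A=\sum A_\mu$ along the generalized eigenspaces of $D$. The numbers $\mu$ with $A_\mu\ne0$ are the *weights* of $A$. For $Y_1,Y_2,Y_3\in\mathfrak g$, define a quadratic function of $M\in B^\perp$ by

$$\mathcal C(Y_1,Y_2,Y_3)=(DY_1,M)([Y_2,Y_3],M)+(DY_2,M)([Y_3,Y_1],M)+(DY_3,M)([Y_1,Y_2],M).$$

An element is *regular* if its centralizer has dimension $\operatorname{rank}\mathfrak g$. That centralizer is then spanned by the gradients of the Casimir polynomials. The non-regular elements have codimension at least two [17], so regular elements are dense in $B^\perp$.

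**Lemma II.2.**

*(a) For all but at most two complex numbers $\vartheta$ of modulus one, some weight $\mu$ satisfies $\operatorname{Re}\mu\vartheta>0$.*

*(b) Let $A=A_++A_0+A_-$, where the terms lie in the eigenspaces of $D$ for $p>0$, $0$ and $-q<0$. If $[A_\pm,A_0]\in\mathbb CA_\pm$, then $A_0\in\mathbb CB$ and $[A_+,A_-]\ne0$.*

*(c) If $\mathcal C(Y_1,Y_2,Y_3)\equiv0$ and $DY_3\notin\operatorname{span}(B,DY_1,DY_2)$, then $[Y_1,Y_2]\in\operatorname{span}(B,DY_1,DY_2)$.*

*(d) Let $Y_+,Z$ lie in eigenspaces of $D$ with positive eigenvalues, and $Y_-$ in one with a negative eigenvalue. If $[Y_+,Y_-]\ne0$ and $\mathcal C(Y_+,Y_-,Z)\equiv0$, then $Z\in\mathbb CY_+$.*

*Proof.* (a) Every nonzero eigenvalue of $D$ is a sum of weights, and $\operatorname{tr}D=0$. If $\operatorname{Re}\mu\vartheta\le0$ for all weights, then $\operatorname{Re}\lambda\vartheta=0$ for all eigenvalues $\lambda$. Since some $\lambda$ is nonzero, at most two values of $\vartheta$ qualify.

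(b) By (a), $A_\pm\ne0$. Choose $c$ so that $A_0'=A_0-cB$ commutes with $A_+$. It also commutes with $B$ and $A_0$, and $[A_0',A_-]=\lambda A_-$ for some $\lambda$. Thus all eigenvalues of $\operatorname{ad}A_0'$ are nonnegative multiples of $\lambda$. The trace vanishes, so $\lambda=0$. Then $A_0'$ is central, hence zero. If $[A_+,A_-]=0$, the algebra $\mathfrak g$ would be solvable.

(c) On the subspace orthogonal to $B,DY_1,DY_2$, the identity reads $(DY_3,M)([Y_1,Y_2],M)=0$. The first factor is not identically zero there, so the second is.

(d) Suppose $Z\notin\mathbb CY_+$. By (c) and a comparison of eigenvalues, both $[Y_+,Y_-]$ and $[Z,Y_-]$ lie in $\mathbb CB$. Hence $B,Y_+,Y_-$ span a copy of $\mathfrak{sl}_2$, and some nonzero element $Z-\lambda Y_+$ commutes with $Y_-$. This is impossible, because the lowering operator of $\mathfrak{sl}_2$ is injective on the sum of the positive weight spaces. ∎

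## III. MONODROMY OF THE EXTREMAL EQUATION

Property (M) concerns only the scalar $u$ and only some real initial data. We begin by extending it to all complex solutions of (3).

**Lemma III.1.** *Assume (M). If a complex solution of (3) continues analytically along a closed path in the $t$-plane, it returns to its initial value.*

*Proof.* First, $u$ is meromorphic for every $S\in\mathfrak g$. This is an extension statement of Levi–Rothstein type, which can be seen as follows.

The Taylor coefficients $u_n(S)$ are polynomials, and $|u_n|\le C^{n+1}$ locally uniformly in $S$. Let $R_j(S)$ be the radius of the largest disc about $0$ in which $u$ is meromorphic with at most $j$ poles. Hadamard's theorem [18] gives

$$\psi_m(S):=\limsup_{n\to\infty}\frac1{mn}\log\big|\det(u_{n+i+j})_{0\le i,j<m}\big|=-\frac1m\sum_{j<m}\log R_j(S).$$

Thus $\psi_m$ decreases with $m$, and it tends to $-\infty$ exactly when $u$ is meromorphic on $\mathbb C$. The upper regularization $\psi_m^*\ge\psi_m$ is plurisubharmonic or identically $-\infty$, and it equals $\psi_m$ outside a pluripolar set [19]. Pluripolar sets meet $\mathfrak g_{\mathbb R}$ in measure zero. By (M), the decreasing limit of $\psi_m^*$ is therefore $-\infty$ on a non-pluripolar set, and hence everywhere.

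Next, the vectors $X(t)^{-1}BX(t)$ span $\mathfrak g$ for generic $S$. We use the main theorem of Barilari and Boarotto [20], which for (1) and (2) reads as follows. If the elements $(\operatorname{ad}A)^jB$ generate $\mathfrak g_{\mathbb R}$, and the trajectories of any $L^2$-bounded set of controls stay in a compact set, then the value function is smooth on a nonempty open set of attainable targets.

The first hypothesis holds because these elements generate an ideal of codimension at most one. The second holds by right invariance. At such targets minimizers exist and are normal extremals, with multiplier given by the differential of the value function. By Sard's theorem, $S\mapsto X(T)$ is a submersion at some real $S$, and there the vectors $X^{-1}BX$ span. Their Taylor coefficients are polynomial in $S$, so they span for a Zariski open set of $S$.

Finally, let continuation along the closed path take $S$ to $S'$. Since $u$ is single-valued, $S$ and $S'$ generate the same control. Hence $(S'-S,X^{-1}BX)\equiv0$. This gives $S'=S$ for generic $S$, and for all $S$ by continuity. ∎

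We shall study (3) through limits at large $L$. A *rescaled family* is a polynomial vector field on $\mathbb C^{\dim\mathfrak g}\times\mathbb C_\varepsilon$ that preserves $\varepsilon$ and has the following property. For $\varepsilon\ne0$ it is (3), written in the time $s=t/\varepsilon$ and in affine coordinates on $\mathfrak g$ that depend rationally on $\varepsilon$. Under (M), its flow along any closed time path is the identity. By continuity this also holds at $\varepsilon=0$.

Let $\gamma$ be a loop, based at $z_0$, in a nonconstant complex phase curve of such a family. Integrating $ds$ along $\gamma$ gives a path in the time plane, whose endpoint is the *period* of $\gamma$. The flow along this path is a holomorphic germ $\Phi_\gamma$ fixing $z_0$. On a transversal through $z_0$ it induces a return map $\pi_\gamma$ and a return time $T_\gamma$. If $\Phi_\gamma$ and $\Phi_{\gamma'}$ commute, then

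$$\pi_\gamma\pi_{\gamma'}=\pi_{\gamma'}\pi_\gamma,\qquad T_\gamma+T_{\gamma'}\circ\pi_\gamma=T_{\gamma'}+T_\gamma\circ\pi_{\gamma'}.\tag{5}$$

A germ is called *unipotent* if its differential at $z_0$ is unipotent. The next lemma is an elementary case of the principle in [12,13].

**Lemma III.2.** *Assume (L). If a unipotent germ $\Psi$ preserves $\varepsilon,I_1,\dots,I_d$, its formal logarithm is a combination of the Hamiltonian fields of the $I_j$, with quotients of formal power series as coefficients. Any two unipotent germs $\Phi_\gamma,\Phi_{\gamma'}$ commute.*

*Proof.* On every jet space $\Psi^*$ is unipotent, so $\Psi^{*j}=\exp(j\log\Psi)$ is polynomial in $j$. Suppose that $\Psi$ preserves a meromorphic function or vector field. Clear denominators in the corresponding identity for $\Psi^j$ and differentiate at $j=0$. It follows that the formal vector field $\log\Psi$ preserves the same object.

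The fields annihilating $\varepsilon,I_1,\dots,I_d$ form a space of dimension $\dim\mathfrak g-d$. The Hamiltonian fields of the $I_j$ lie in it, and they span at least $d-\operatorname{rank}\mathfrak g=\dim\mathfrak g-d$ dimensions. This proves the first assertion.

Choose a basis $\eta_k$ among these commuting fields, and write $\log\Phi_\gamma=\sum c_k\eta_k$. The germ $\Phi_\gamma$ preserves each $\eta_j$, so $\eta_jc_k=0$. The same holds for $\gamma'$. Therefore the two logarithms commute, and so do the germs. ∎

The last tool concerns exponential polynomials, that is, finite sums of terms $a\,\theta^ke^{\mu\theta}$.

**Lemma III.3.** *Let $P,Q$ be exponential polynomials, and let all zeros of $P$ be simple. Suppose that on all but finitely many rays from $0$ we have $Q=O(P)$ and $|P|\asymp|\theta|^ke^{a|\theta|}$, where $k$ and $a>0$ depend on the ray. If $Q\,d\theta/v$ has no nonzero period on the curve $v^2=P(\theta)$, then $Q$ is a constant multiple of $P'$.*

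*Proof.* By the growth condition $P$ is not a pure exponential. So it has zeros, and the curve is connected. Normalize the primitive of $Q\,d\theta/v$ to be odd in $v$. It then equals $2vg(\theta)$ with $g$ entire, and

$$Q=P'g+2Pg',\qquad g=\frac1{2v}\int\frac{Q\,d\theta}{v}.$$

The second formula shows that $g$ is bounded on each of the given rays.

Since $P$ has order one, the minimum modulus theorem gives $|P|\ge e^{-R^2}$ on $|\theta|=R$ for all $R$ outside a set of finite measure. Integrating along one of the rays and then around such a circle shows that $g$ has order at most two. The Phragmén–Lindelöf principle, in sectors of opening less than $\pi/2$, now shows that $g$ is bounded. Hence $g$ is constant. ∎

## IV. NECESSARY CONDITIONS FOR SOLVABILITY

Fix a constant $c$ and put $A'=A-cB$, $\ell=\varepsilon^2L$, $v=\varepsilon(u+c)$. In this section a dot denotes $d/ds$. We obtain the rescaled family

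$$\dot\ell=[\varepsilon A'+vB,\ell],\qquad\dot v=-(DA,\ell),\qquad(B,\ell)=\varepsilon v-\varepsilon^2c,\tag{6}$$

with first integral $h=\frac12v^2+(A',\ell)$. At $\varepsilon=0$ it is a generalized pendulum. Its solutions are $\ell=\exp(\theta\operatorname{ad}B)M$, where $M\in B^\perp$, $\dot\theta=v$, and $(\theta,v)$ lies on the curve

$$\Gamma:\quad v^2=2\big(h-U_M(\theta)\big),\qquad U_M(\theta)=(e^{\theta D}A',M).\tag{7}$$

We compute the monodromy along the cycles of $\Gamma$ and around its poles. Let

$$W=\operatorname{span}(B,A,DA,D^2A,\dots),\qquad W_M=\{Y\in W:(DY,M)=0\}.$$

**Lemma IV.1.** *Let $M\in B^\perp$ be generic, and let $h$ be a noncritical value of $U_M$. For each loop $\gamma$ in $\Gamma$ there is a germ $\Psi_\gamma=\mathrm{id}+O(\varepsilon)$ that moves every point along its own trajectory and changes $\ell$ by*

$$\varepsilon[Y_\gamma+c_\gamma B,M]+O(\varepsilon^2),\qquad Y_\gamma=\oint_\gamma e^{\theta D}A'\,\frac{d\theta}{v},$$

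*where $c_\gamma$ is a scalar. The elements $Y_\gamma$, together with $B$, span $W_M$.*

*Proof.* The loop persists for nearby initial data at $\varepsilon=0$, and its period is a holomorphic function of these data. Let $\Psi_\gamma$ be the flow for this time. Writing $\ell=\exp(\theta\operatorname{ad}B)m$ with $\dot\theta=v$ gives $\dot m=\varepsilon[e^{\theta D}A',m]$. At the end of the path $\theta=O(\varepsilon)$, which proves the formula.

We have $Y_\gamma\in W$ and $(DY_\gamma,M)=-\oint dv=0$, so $Y_\gamma\in W_M$.

Conversely, let $M'\in B^\perp$ be orthogonal to every $Y_\gamma$. Then $U_{M'}\,d\theta/v$ has zero periods. For generic $M$, the polynomial coefficient of each $e^{\mu\theta}$ in $U_M$ has the largest possible degree. Together with Lemma II.2(a), this verifies the hypotheses of Lemma III.3. Hence $U_{M'}$ is a multiple of $dU_M/d\theta$. Comparing Taylor coefficients gives $M'\perp W_M$. ∎

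For the poles, suppose that $D$ is diagonalizable with integer eigenvalues and that

$$A'=A_++\sum_{j\le k}A_j,\qquad DA_+=2A_+\ne0,\qquad DA_j=jA_j,\qquad k\le1.\tag{8}$$

Put $\nu=2-k$ and $Z=(\operatorname{ad}A_+)^{\nu-1}A_k$, so that $DZ=\nu Z$. On the affine space $\mathcal P=\{\xi:(B,\xi)=0,\ (A_+,\xi)=1\}$ define

$$V_Y(\xi)=\Big[Y-\tfrac12([A_+,Y],\xi)B-\tfrac12(DY,\xi)A_+,\ \xi\Big].$$

The two scalar coefficients are the only ones that make this field tangent to $\mathcal P$. Invariance of the form gives

$$2(Y,V_Z)=\mathcal C(A_+,Y,Z)\quad\text{on }\mathcal P.\tag{9}$$

Since $\mathcal C$ is homogeneous, it vanishes on $B^\perp$ as soon as it vanishes on an open part of $\mathcal P$.

**Lemma IV.2.** *Under these assumptions, the transversal $\{v=v_0\}$ in the level $h=0$ of (6) has local coordinates $(\xi,\varepsilon)$ near any $(\xi_0,0)\in\mathcal P\times\mathbb C$, when $|v_0|$ is large. The circle $|v|=|v_0|$ is a loop $\gamma_0$ of period zero, and*

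$$\pi_{\gamma_0}(\xi)=\xi+\lambda\varepsilon^\nu V_Z(\xi)+O(\varepsilon^{\nu+1}),\qquad T_{\gamma_0}=O(\varepsilon^\nu),$$

*with a constant $\lambda\ne0$.*

*Proof.* Put $b=\varepsilon v-\varepsilon^2c$ and $x^2=(A_+,\ell)$. Then

$$\ell=x^{\operatorname{ad}B}\exp\!\big(-\tfrac b2\operatorname{ad}A_+\big)\xi$$

defines a point $\xi\in\mathcal P$. With $R=\sum_{j\le k}x^j\exp(\frac b2\operatorname{ad}A_+)A_j$, the family (6) becomes

$$h=\tfrac12v^2+x^2+(R,\xi),\qquad\dot v=-2x^2-x\,\partial_x(R,\xi),\qquad\dot\xi=\varepsilon V_R(\xi).$$

Indeed, $\dot\xi$ has the form $[\varepsilon R+a_1B+a_2A_+,\xi]$ and is tangent to $\mathcal P$.

For large $|v|$, solve $h=0$ by $x=\frac{iv}{\sqrt2}(1+O(v^{-\nu}))$. This gives

$$\frac{ds}{dv}=v^{-2}+v^{-2-\nu}\chi_0,\qquad\frac{d\xi}{dv}=\varepsilon v^{-\nu}\chi_1,$$

where $\chi_0,\chi_1$ are holomorphic functions of $(1/v,b,\xi)$. At $1/v=0$ we have $\chi_1=(i/\sqrt2)^kV_Y$ with $Y=\exp(\frac b2\operatorname{ad}A_+)A_k$.

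Expand the solution as $\xi+\sum_{n\ge1}\varepsilon^n\xi_n(v)$. Each power of $\varepsilon$ contributed by $b$ carries at most one power of $v$. By induction, for $n<\nu$ we have $\xi_n'=O(v^{n-1-\nu})=O(v^{-2})$, so $\xi_n$ is single-valued and holomorphic at $v=\infty$. At the next order,

$$\xi_\nu'=\frac{(i/\sqrt2)^k}{2^{\nu-1}(\nu-1)!}\,\frac{V_Z(\xi)}{v}+O(v^{-2}).$$

Likewise, the coefficients of $\varepsilon^n$ in $ds/dv$ are $O(v^{-2})$ for $n<\nu$. Taking residues proves both formulas. ∎

These two computations first determine the weights of $A$.

**Lemma IV.3.** *Assume (M) or (L). After rescaling $B$,*

$$A=A_++A_-+cB,\qquad DA_+=pA_+,\qquad DA_-=-qA_-,\qquad[A_+,A_-]\ne0,\tag{10}$$

*where $p,q>0$ and $q/p\in\{\frac12,1,2\}$.*

*Proof.* We take $c=0$ in (6) until (10) has been established.

*1. Case (M).* Let $\mu\ne0$ be a weight. Choose $M$ in the generalized $\mu$-eigenspace of $\operatorname{ad}B$ so that $U_M=-2\mu^{-2}e^{\mu\theta}$. This is possible because the nonzero vectors $(D-\mu)^jA_\mu$ are linearly independent. The pendulum then has the solution $\theta=-(2/\mu)\log s$.

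Continue this solution and its neighbours around $|s|=1$. By Lemma III.1, for all $M'\in B^\perp$ near $M$,

$$\exp\big(\Theta(M')\operatorname{ad}B\big)M'=M',$$

where $\Theta$ is the increment of $\theta$. The component of $M'$ with eigenvalue $\mu$ is nonzero, so $e^{\mu\Theta}=1$. By continuity, $\Theta\equiv-4\pi i/\mu$.

Thus $\exp(4\pi iD/\mu)$ is the identity on $B^\perp$, which contains the image of $D$. All eigenvalues of $D$ therefore lie in $\frac\mu2\mathbb Z$. The nilpotent part of $D$ vanishes on a hyperplane and is skew-symmetric for the Killing form, so it is zero.

The weights now lie on a line, and by Lemma II.2(a) they occur on both sides of $0$. Rescale $B$ so that one extreme weight equals $2$. Then (8) holds with $k=1$.

Since $\gamma_0$ has period zero, Lemmas III.1 and IV.2 give $V_Z=0$. Choose $Y$ with $DY=-2Y$ and $(A_+,Y)\ne0$. Then $(B,[A_+,Y])\ne0$, so (9) and Lemma II.2(d) give $Z\in\mathbb CA_+$.

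With $k=1$ this says $A_1=0$. We may then take $k=0$ and obtain $[A_+,A_0]\in\mathbb CA_+$. The same argument applies at the other extreme weight, and Lemma II.2(b) yields (10). Finally, both $2q/p$ and $2p/q$ are integers, which gives the stated ratios.

*2. Case (L): reduction to two nonzero weights.* Take $M$ generic and regular. Near $M$ the orbit form

$$\omega_\ell([Y,\ell],[Y',\ell])=(\ell,[Y,Y'])$$

depends holomorphically on $\ell$. It vanishes on the span of the Hamiltonian fields of the $I_j$. By Lemma III.2 it vanishes on the pair $\log\Psi_\gamma,\log\Psi_{\gamma'}$. The leading term in $\varepsilon$ gives $(M,[Y_\gamma,Y_{\gamma'}])=0$. By Lemma IV.1,

$$(M,[W_M,W_M])=0,\qquad\text{and hence}\qquad\mathcal C(Y_1,Y_2,Y_3)\equiv0\quad\text{for all }Y_i\in W.\tag{11}$$

Suppose that $DW$ has dimension at least three modulo $\mathbb CB$. By Lemma II.2(c), $W$ is a subalgebra, so $W=\mathfrak g$. By (11), the form $(M,[\cdot,\cdot])$ vanishes on a hyperplane and so has rank at most two. As $M$ is regular, this forces $\mathfrak g=\mathfrak{sl}_2$, contradicting the supposition.

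Thus this dimension is at most two. By Lemma II.2(a), there are exactly two nonzero weights, and they point in opposite directions. Their components $A_\pm$ are eigenvectors, and $DA_0\in\mathbb CB$. A relation $[A_0,B]=\lambda B$ with $\lambda\ne0$ would make $B$ nilpotent, so $DA_0=0$.

Now (11) and Lemma II.2(c) give $[A_\pm,A_0]\in\mathbb CA_\pm$. Lemma II.2(b) yields (10).

*3. Case (L): the ratio $q/p$.* Assume $p\ne q$. We use a finer rescaled family. Filter $\mathfrak g$ by the spans of $B$ and the brackets of at most $k$ letters $A_\pm$. Choose an adapted basis of eigenvectors $Y_i$ of $D$, with levels $k_i$ and eigenvalues $\mu_i$. It may begin with $B,A_+,A_-,[A_+,A_-]$, of levels $0,1,1,2$.

Use the coordinates $v=\varepsilon(u+c)$ and $y_i=\varepsilon^{k_i+1}(Y_i,L)$ for $k_i\ge1$. The equations are polynomial in $\varepsilon$. At $\varepsilon=0$, $\dot y_i-\mu_ivy_i$ is a linear combination of coordinates of level $k_i+1$. The subspace where all coordinates of level at least three vanish is therefore invariant. Denote the remaining $y_i$ by $E,F,C$. On this subspace,

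$$\dot v=-pE+qF,\quad\dot E=pvE+C,\quad\dot F=-qvF-C,\quad\dot C=(p-q)vC,\tag{12}$$

and $h=\frac12v^2+E+F$ is conserved.

Take the phase curve $C=0$, $E=e^{p\theta}$, $F=e^{-q\theta}$, $v^2=-2(E+F)$, with a base point where $\dot v\ne0$. For loops $\gamma$ closed in $(\theta,v)$, the germs $\Phi_\gamma$ are unipotent. Indeed, the variational equations for $\varepsilon$ and the coordinates of level at least two are triangular, with multipliers $1$ and $\exp(\mu_i\oint d\theta)=1$. On the $(v,E,F)$-space, $\Phi_\gamma$ preserves the vector field and the independent integrals $h$ and $q\log E+p\log F$. By Lemma III.2 the return maps of (12) commute.

Set

$$w=\frac C{EF},\qquad\rho=q\log E+p\log F-vw+\Big(\frac Ep+\frac Fq\Big)w^2.$$

Direct differentiation gives

$$\dot w=-w^2(F-E),\qquad\dot\rho=w^3\Omega,\qquad\Omega=\frac{2E^2}p-\frac{2F^2}q-\frac{q-p}{pq}EF.$$

On the transversal $\{v=v_0,\ h=0\}$, the return map is therefore

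$$w\mapsto w-a_\gamma(\rho)w^2+O(w^3),\qquad\rho\mapsto\rho+b_\gamma(\rho)w^3+O(w^4),$$

where, at the base point, $a_\gamma=\oint(F-E)\,ds$ and $b_\gamma=\oint\Omega\,ds$. Comparing the terms of order $w^4$ in the $\rho$-components of the two compositions gives

$$a_\gamma b_{\gamma'}=a_{\gamma'}b_\gamma.\tag{13}$$

On the phase curve,

$$\frac{d}{ds}(vE)=-3pE^2+(q-2p)EF,\qquad\frac d{ds}(vF)=3qF^2+(2q-p)EF.$$

Eliminating $E^2$ and $F^2$, we find

$$b_\gamma=\frac{(q-p)(2q-p)(q-2p)}{3p^2q^2}\oint_\gamma EF\,ds.\tag{14}$$

Suppose that the constant in (14) is nonzero. By (13), a nontrivial combination of $(F-E)\,ds$ and $EF\,ds$ has zero periods. By Lemma III.3 this combination is a multiple of $(pE-qF)\,ds$. That is impossible, because $p\ne q$ and $E,F,EF$ are linearly independent exponentials. Hence $q=2p$ or $p=2q$. ∎

We can now derive the defining relations of $\mathfrak g$. Let $\zeta=e^{2\pi i/r}$. For each row of Table I there is an automorphism $\sigma$ of $\mathfrak s$ of order $r$ with $\sigma\Lambda_\pm=\zeta\Lambda_\pm$ and fixed algebra $\mathbb CB_0$. In type I it is conjugation by $\operatorname{diag}(1,-1)$. In type II it is $Y\mapsto-KY^{\mathsf T}K^{-1}$ with $K=\zeta^2E_{13}-\zeta E_{22}+E_{31}$.

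**Theorem IV.4.** *If (M) or (L) holds, then*

$$(\operatorname{ad}A_+)^{1+2q/p}A_-=0,\qquad(\operatorname{ad}A_-)^{1+2p/q}A_+=0,\tag{15}$$

*and $(A,B)$ is standard.*

*Proof.* Rescale $B$ so that $p=2$ and $q\in\{1,2,4\}$. Since $B,A_\pm$ generate $\mathfrak g$, the operator $D$ is diagonalizable with integer eigenvalues. Apply Lemma IV.2 with the constant $c$ of (10) and $k=-q$. Then $\nu=q+2$ and $Z=(\operatorname{ad}A_+)^{q+1}A_-$. We claim that $(A_-,V_Z)=0$.

Under (M) we have $V_Z=0$, as before. Under (L), put $\phi=(A_-,\xi)$ and choose $\xi$ with $\phi\ne0$. The curve (7) is

$$v^2=-2(e^{2\theta}+\phi e^{-q\theta}).$$

By Lemma III.3 with $Q=1$, it has a loop $\gamma_1$ of nonzero period. A translation of $\theta$ shows that, at $\varepsilon=0$,

$$T_{\gamma_1}=\mathrm{const}\cdot\phi^{-1/(q+2)}.\tag{16}$$

The germs $\Phi_{\gamma_0},\Phi_{\gamma_1}$ preserve $\varepsilon$, $h$ and the vector field, and at $\varepsilon=0$ they preserve $\xi$. They are therefore unipotent, and they commute. Since $T_{\gamma_0}=O(\varepsilon^\nu)$ and $\pi_{\gamma_1}=\mathrm{id}+O(\varepsilon)$, relation (5) gives

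$$T_{\gamma_1}\circ\pi_{\gamma_0}-T_{\gamma_1}=T_{\gamma_0}\circ\pi_{\gamma_1}-T_{\gamma_0}=O(\varepsilon^{\nu+1}).$$

By Lemma IV.2 and (16), the field $V_Z$ annihilates $\phi$. This is the claim.

By (9) and Lemma II.2(d), $Z\in\mathbb CA_+$. As $\nu\ne2$, we get $Z=0$. Exchanging the roles of $A_+$ and $A_-$ completes (15).

Now normalize $(p,q)$ to $(1,1)$ or $(1,2)$. Then (15) are the Serre relations of $A_1^{(1)}$ or $A_2^{(2)}$. We use the Gabber–Kac theorem and the loop realization of affine algebras [21, Chs. 7–9]. They identify the Lie algebra on two generators with these relations, by $A_\pm\mapsto z\Lambda_\pm$, with the elements vanishing at $z=0$ in

$$\mathfrak b=\{Y\in\mathfrak s[z]:Y(\zeta z)=\sigma Y(z)\}.$$

Adjoining $B_0\mapsto B$ gives a surjective homomorphism $\mathfrak b\to\mathfrak g$.

Let $\mathfrak k$ be the kernel of the induced map onto a simple factor of $\mathfrak g$. We have $[z^r\mathfrak k,\mathfrak b]=[\mathfrak k,z^r\mathfrak b]\subset\mathfrak k$. The factor has no centre, so $z^r\mathfrak k\subset\mathfrak k$. By Schur's lemma, multiplication by $z^r$ acts on the factor as a scalar $\lambda$.

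The algebra $\mathfrak b/(z^r-\lambda)\mathfrak b$ is solvable if $\lambda=0$. Otherwise evaluation at an $r$-th root of $\lambda$ identifies it with $\mathfrak s$. Every simple factor is thus an evaluation at some $z_j\ne0$. Surjectivity makes the numbers $z_j^r$ distinct, which proves (4). ∎

## V. SOLUTION FOR THE STANDARD PAIRS

Let $(A,B)$ be given by (4), with $\kappa=1$. On each factor use the invariant form with $(B_0,B_0)=1$. Equation (3) becomes

$$\dot L_j=[\mathcal U(z_j),L_j],\qquad\mathcal U(z)=z\Lambda+(c+u)B_0,\qquad u=\sum_j(B_0,L_j).$$

Introduce the cyclotomic Gaudin matrix

$$\mathcal L(z)=z\Lambda+cB_0+\frac1r\sum_{j=1}^N\sum_{k=0}^{r-1}\frac z{z-\zeta^kz_j}\,\sigma^kL_j.$$

It satisfies $\mathcal L(\zeta z)=\sigma\mathcal L(z)$, $\mathcal L(0)=cB_0$, and $\mathcal L=\mathcal U+O(1/z)$ at infinity. It follows that

$$\dot{\mathcal L}=[\mathcal U,\mathcal L],\tag{17}$$

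since both sides are rational in $z$, have the same polar parts, are bounded at infinity and vanish at $z=0$.

**Theorem V.1.** *A standard pair has property (L) with polynomial first integrals, and all its normal extremal controls are meromorphic on $\mathbb C$.*

*Proof.* By (17), the functions $\operatorname{tr}\mathcal L(w)^m$ are first integrals. Fix a generic $w$, and let $Y$ be the gradient of $\operatorname{tr}(\cdot)^m$ on $\mathfrak s$ at $\mathcal L(w)$. Then $[Y,\mathcal L(w)]=0$. The corresponding Hamiltonian flow is $\dot L_j=[\mathcal M(z_j),L_j]$, where

$$\mathcal M(z)=\frac1r\sum_{k=0}^{r-1}\frac w{w-\zeta^kz}\,\sigma^{-k}Y.$$

The commutator $[\mathcal M,\mathcal L]$ has no poles at $z=\zeta^{-k}w$. The argument for (17) therefore gives $\dot{\mathcal L}=[\mathcal M,\mathcal L]$ along this flow. Hence all these integrals are in involution.

For $2\le m\le\operatorname{rank}\mathfrak s+1$ and $1\le a\le m$, take the coefficient of $(z-z_j)^{-a}$ in $\operatorname{tr}\mathcal L(z)^m$. Its lowest homogeneous part in $L$ is a nonzero multiple of the coefficient of $\tau^a$ in

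$$\operatorname{tr}(z_j\Lambda+cB_0+\tau L_j)^m.$$

The matrix $z_j\Lambda+cB_0$ is an unreduced Hessenberg matrix, hence regular. The argument shifts of the basic invariants by a regular element are algebraically independent (the Mishchenko–Fomenko theorem; see [22] for arbitrary regular elements). We thus obtain $2N$ independent integrals in type I and $5N$ in type II. In both cases this number equals $d$.

For the second assertion, let $\mathcal X(t,z)$ solve $\dot{\mathcal X}=\mathcal U\mathcal X$, $\mathcal X(0,z)=I$, for small $t$. It is entire in $z$. Write $\mathcal L_0$ for $\mathcal L$ at $t=0$, and put $\mathcal X_-=\mathcal Xe^{-t\mathcal L_0}$.

By (17), $\dot{\mathcal X}_-=(\mathcal U-\mathcal L)\mathcal X_-$. So $\mathcal X_-$ is holomorphic on and outside a large circle, and equals $I$ at infinity. Let $\Pi$ be the projection onto negative Fourier modes on that circle. Then $\eta=\mathcal X_--I$ solves

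$$\Pi\big(\eta\,e^{t\mathcal L_0}\big)=-\Pi\,e^{t\mathcal L_0}.\tag{18}$$

The operator on the left is a Toeplitz operator with continuous invertible symbol, so it is Fredholm. It is entire in $t$ and is the identity at $t=0$. By the analytic Fredholm theorem its inverse is meromorphic on $\mathbb C$. Hence so are $\mathcal X$, $\mathcal U=\dot{\mathcal X}\mathcal X^{-1}$ and $u$. ∎

Theorems IV.4 and V.1 together prove Theorem II.1.

## VI. CONSEQUENCES AND EXAMPLES

Generating the Lie algebra is weaker than controllability, and the difference removes the exceptional family.

**Theorem VI.1.** *A standard system of type II is not controllable. Consequently, if (1) is controllable, $\mathfrak g$ is simple and $B$ is not nilpotent, then (M) or (L) holds if and only if $\mathfrak g_{\mathbb R}$ is $\mathfrak{su}(2)$ or $\mathfrak{su}(1,1)$.*

*Proof.* In type II the nonzero weights are $\kappa$ and $-2\kappa$. This set is invariant under complex conjugation, so $\kappa$ is real. The zero-weight part $(c/\kappa)B$ of $A$ is real, so $c$ is real too.

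In the first factor consider $\dot y=(z\Lambda+vB_0)y$, with $z=z_1$, $v=c+\kappa u$ real, and $y(0)=(1,1,1)$. Applying a power of $\sigma$, and complex conjugation if needed, we may assume $0\le\arg z\le\pi/6$.

Write $zy_{k+1}/y_k=\varrho_ke^{i\delta_k}$, with indices modulo three. Then

$$\dot\delta_k=\varrho_{k+1}\sin\delta_{k+1}-\varrho_k\sin\delta_k,\qquad\frac d{dt}\log|y_k|=\varrho_k\cos\delta_k+v(B_0)_{kk}.$$

The simplex $\delta_k\ge0$, $\sum\delta_k=3\arg z\le\pi/2$ is forward invariant and contains the initial point. So no $y_k$ vanishes, and $|y_1y_2y_3|$ is strictly increasing.

If $X(T)=I$ for some $T>0$, the fundamental matrix of this equation would be a cube root of unity times $I$, and $|y_1y_2y_3|$ would return to $1$. The identity thus cannot be reached in positive time, so the system is not controllable.

Type I with $\mathfrak g$ simple means $\mathfrak g=\mathfrak{sl}_2$. Conversely, a generating pair in $\mathfrak{sl}_2$ with $B$ not nilpotent takes the form (4) after diagonalizing $B$ and conjugating by a diagonal matrix. ∎

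For generic pairs the failure of integrability is complete.

**Theorem VI.2.** *Let $\mathfrak g$ be simple of rank at least two. Suppose that $B$ lies in a Cartan subalgebra $\mathfrak t$, that the roots take pairwise distinct values on $B$, and that $A$ has a nonzero component in every root space. Then every rational first integral of (3) is algebraically dependent on $H$ and the Casimir polynomials.*

*Proof.* Otherwise there are $\operatorname{rank}\mathfrak g+2$ independent rational integrals. Consider the field they generate with $\varepsilon$ in the family (6). By Ziglin's lemma [11], the restrictions of its elements to $\varepsilon=0$ still have transcendence degree at least $\operatorname{rank}\mathfrak g+2$. (Functions whose restrictions are independent over the restricted field are independent over the field itself.)

Let $I$ be such a restriction, written locally as a function of $(h,M)$. By Lemma IV.1 and invariance under the pendulum flow, it is annihilated by $[Y,M]$ for all $Y\in W_M$. Its gradient $Z$ in $M$ is defined modulo $B$, and $\Xi=[M,Z]$ is orthogonal to $W_M$. Adding a multiple of $B$ to $Z$, we arrange that $\Xi\perp W$. The space $W$ contains all root spaces, so $\Xi\in\mathfrak t$.

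For local sections $Y,Y'$ of $W_M$, the commutator of the fields $[Y,M]$ and $[Y',M]$ has the form $[[Y',Y]+Y'',M]$ with $Y''\in W$. It also annihilates $I$, so $(\Xi,[Y,Y'])=0$. The form $(\Xi,[\cdot,\cdot])$ thus has rank at most two on $W$.

This rank is the number of roots not vanishing on $\Xi$, which is at least four unless $\Xi=0$. Hence $Z$ commutes with $M$. At regular $M$, the differential $dI$ is then a combination of $dh$ and differentials of Casimir polynomials. The transcendence degree is at most $\operatorname{rank}\mathfrak g+1$, a contradiction. ∎

*Example 1:* Consider a closed $n$-level system with $n\ge3$, driven by one real field and controllable on $SU(n)$. Theorem VI.1 applies whatever the energy levels and couplings are. Equation (3) is not Liouville integrable with rational first integrals. For almost every $S$, the extremal control is not meromorphic in time. In particular it is not an elliptic function, nor a quotient of theta functions with arguments linear in $t$.

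*Example 2:* Let $N$ systems $(A_j,B_j)$ on $SU(1,1)$ share one field. Assume that together they generate $\mathfrak{su}(1,1)^N$, and that some $\operatorname{Tr}B_j^2\ne0$. By (4), properties (M) and (L) hold exactly when $\operatorname{Tr}B_j^2$ and $\operatorname{Tr}A_jB_j$ do not depend on $j$.

In the notation of [3], take parametric amplifiers $A_j=\omega_jK_z$, $B_j=g_jK_x$, with distinct $\omega_j>0$ and $g_j\ne0$. The two properties then hold if and only if $|g_1|=\dots=|g_N|$. Dispersion of the frequencies preserves solvability, while any dispersion of the coupling strengths destroys it.

*Example 3:* On $SL(3,\mathbb R)$ let $A=E_{12}+E_{23}+E_{31}$ and $B=\operatorname{diag}(-1,0,1)$. This system is of type II. It has five independent polynomial integrals in involution, and its extremals are obtained from the linear equation (18). Adding $aE_{21}$ to $A$, for any real $a\ne0$, introduces a third nonzero weight and destroys both (M) and (L).

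## VII. CONCLUSION

For generating pairs with a non-nilpotent control term on a semisimple Lie group, meromorphic extremal controls and rational Liouville integrability are equivalent. Both force the Serre relations of $A_1^{(1)}$ or $A_2^{(2)}$, and only the first family contains controllable systems. Within this class, the known solutions on $SU(2)$ and $SU(1,1)$ have no controllable counterpart whose complexified Lie algebra is simple of higher rank.

Nilpotent control terms are not classified here. They include the parabolic case on $SU(1,1)$, which is solved in [3]. The results also do not address transcendental first integrals, or explicit families of extremals of measure zero.
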